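# Exact Max-kernel Search in Sublogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curtin, Ram and Gray state that exact max-kernel search over $n$ objects takes $O(c^{12}\gamma^2\log n)$ time, where $c$ is the expansion constant and $\gamma$ is the directional concentration constant. We give an index whose query time does not involve $c$, and in which $\log n$ is replaced by $\lambda=1+\log\Phi/\log n$, where $\Phi$ is the spread of the data. A query takes $O(\gamma^2\lambda)$ time with $O(n^{1+\delta})$ space, and $O(\gamma^2\lambda^2\log 2\gamma)$ time with linear space. For bounded $\gamma$, the comparison complexity is $\Theta(\sqrt{\log\Phi})$. For any spread, $\gamma+1$ kernel evaluations suffice. We also show that the earlier theorem is false without a restriction on the spread: its algorithm examines every point of a planar set with $c=2$ and $\gamma\le\log n+4$. Under the Orthogonal Vectors hypothesis on the real RAM, no index built in polynomial time attains that bound.

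## 1 Introduction

**Max-kernel search.** Let $S$ be a set of $n$ objects and $K$ a Mercer kernel. Max-kernel search (MKS) asks for an index that, given a query $q$, returns an element of
$$\arg\max_{x\in S}K(q,x).$$
With the linear kernel this is maximum inner product search, the retrieval step of recommenders based on matrix factorization. Other kernels give matching problems for images and sequences.

Curtin, Ram and Gray [1] proposed FastMKS, a branch-and-bound search on a cover tree. Their main result (Theorem 5.1 there) bounds its query time by $O(c^{12}\gamma^2\log n)$.

**Skipping levels.** FastMKS descends one level at a time, because it knows nothing about the query in advance. If the direction of the query were known to within $2^{-b}$, the useful descendants of a node $b$ levels down could be listed beforehand. We show that these lists have only $O(\gamma)$ entries, whatever $b$ is, and that the exact answer is never lost. We store them for a grid of directions.

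**Contributions.** Let $\Phi$ be the ratio of the largest to the smallest distance in $S$, and let $\lambda=1+\log\Phi/\log n$. Thus $\lambda=O(1)$ when the spread is polynomial.

- An index of size $O(n^{1+\delta})$, for any fixed $\delta>0$, with query time $O(\gamma^2\lambda)$. For polynomial spread, this removes both $c^{12}$ and $\log n$ from the bound of [1] (Theorem 5.1).
- An index of size $O(n)$ with query time $O(\min\{\gamma^2\lambda^2\log2\gamma,\ \gamma^2+\gamma\log\Phi\})$ (Theorem 5.1).
- Matching upper and lower bounds of order $\sqrt{\log\Phi}$ for bounded $\gamma$ in the comparison model (Theorems 5.1 and 6.1).
- A bound of $\gamma+1$ kernel evaluations per query, with no assumption on $c$ or $\Phi$ (Theorem 2.1).
- A counterexample to the runtime theorem of [1], and a conditional proof that nearly linear dependence on $\log\Phi$ is unavoidable for query times polynomial in $\gamma$ (Theorems 6.2–6.4).

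Our time bounds involve the spread, which the bound of [1] does not. The last item shows why they have to.

### 1.1 Related work

The closest work is [1], which Curtin and Ram [2] extended to batches of queries. The analysis in [1] follows that of cover trees [3] and bounds the number of iterations using the depth of the tree. Curtin [4] noticed a gap in this step for nearest-neighbor search (NNS). Elkin and Kurlin [5] gave counterexamples to the step, noted its reuse for MKS, and later proved corrected bounds for NNS [6]. Our counterexample shows that for MKS the statement itself fails, with any exponents on $c$ and $\gamma$.

Descending a hierarchy of nets in $O(\log\Phi)$ rounds is standard [7]. For approximate NNS the spread can be eliminated [8], and space can be traded for time [9]. For exact linear optimization over arbitrary points in $\mathbb R^d$, the classical structures take about $n^{1-1/\lfloor d/2\rfloor}$ time with near-linear space [10], or $\mathrm{poly}(d)\log n$ time with $n^{O(d)}$ space [11].

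Precomputing for a nearby query direction is due to Koenigstein, Ram and Shavitt [12]. The MAXIMUS index [13] uses this idea for exact search, with one sorted list per cluster of queries, but has no sublinear worst-case bound. We apply the idea at every scale of a tree.

Exact inner product search is hard under the Orthogonal Vectors hypothesis [14], even in barely superconstant dimension [15]. Those reductions do not control $c$ or $\gamma$.

**This paper.** Section 2 derives two consequences of directional concentration. Section 3 builds the index, Section 4 gives the search, and Section 5 proves the main theorem. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Max-kernel search

Write $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$ and identify each $x\in S$ with $\varphi(x)$. We assume that these $n\ge2$ vectors are distinct. A distance costs three kernel evaluations. Let
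$$V=\operatorname{span}\{x-y:x,y\in S\},\qquad d=\dim V,$$
and let $B(p,\Delta)$ be the set of points of $S$ within distance $\Delta$ of $p$. Logarithms are to base 2.

**Model.** We use the real RAM, with unit cost for arithmetic, square roots, comparisons and kernel evaluations. Size is counted in words, and a reference to an object is one word. To address an array, a real number no larger than the index size may be rounded to an integer. The *comparison model* forbids this rounding. All our algorithms are deterministic.

### 2.1 Directional concentration

**Definition 2.1** (see [3]). The *expansion constant* is the least $c\ge2$ such that $|B(p,2\Delta)|\le c|B(p,\Delta)|$ for all $p\in S$ and $\Delta>0$.

**Definition 2.2** (after [1]). The *directional concentration constant* is the least $\gamma$ such that, for all unit $u\in V$, $p\in S$ and $\Delta>0$, the set $\{x\in S:|\langle u,x-p\rangle|\le\Delta\}$ is covered by $\gamma$ balls of radius $\Delta$.

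In [1], $u$ ranges over the whole Hilbert space. That can only increase $\gamma$, so our upper bounds hold for that definition too. Our lower bounds are proved for both.

**Lemma 2.1.** *Let $A\subseteq S$ have pairwise distances greater than $r$. If its projections on a unit vector $u\in V$ lie in an interval of length $tr$, then $|A|\le(2t+1)\gamma$.*

*Proof.* Take the point of $A$ with the least projection, remove all points whose projection is within $r/2$ of it, and repeat. There are at most $2t+1$ steps. The points removed in one step are covered by $\gamma$ balls of radius $r/2$, and each ball holds at most one of them. ∎

**Lemma 2.2.** $d\le\gamma$.

*Proof.* Choose $d$ affinely independent points of $S$. Some unit $u\in V$ is orthogonal to all their differences. Apply Lemma 2.1 with $t=0$ and small $r$. ∎

### 2.2 The number of kernel evaluations

Fix $p_0\in S$ and run Gram–Schmidt on the vectors $x-p_0$, as in the incomplete Cholesky factorization of a kernel matrix [16]. In $O(nd^2)$ time this gives a basis $p_1-p_0,\dots,p_d-p_0$ of $V$, its triangular factor, and orthonormal coordinates for every $x-p_0$.

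Let $g$ be the projection of $\varphi(q)$ on $V$. Its coordinates follow from the numbers $K(q,p_i)-K(q,p_0)$ by a triangular solve, in $O(d^2)$ time. If $g=0$, every object is an answer. Otherwise put $u=g/\|g\|$ and call $\langle u,x\rangle$ the *score* of $x$. For $x,y\in S$,
$$\langle u,x-y\rangle=\frac{K(q,x)-K(q,y)}{\|g\|}.\tag{1}$$
So MKS asks for a point of maximum score. A difference of scores costs either two kernel evaluations or $O(d)$ operations on coordinates.

**Theorem 2.1.** *With an index of size $O(nd)$, every query can be answered with $d+1\le\gamma+1$ kernel evaluations. For the linear kernel and any $S$, a deterministic algorithm that sees $q$ only through $K(q,q)$ and the values $K(q,x)$, $x\in S$, needs $d$ evaluations in the worst case.*

*Proof.* For the upper bound, compute $g$ and work with the stored coordinates. For the lower bound, answer $K(q,q)=1$ and $K(q,x)=0$. After fewer than $d$ evaluations, some unit $u\in V$ is orthogonal to all the points examined. Both $q=u$ and $q=-u$ are consistent with the answers. They have no common maximizer, since $\langle u,\cdot\rangle$ is not constant on $S$. ∎

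**Remark.** A strictly positive definite kernel has $d=n-1$. By Lemma 2.2, all bounds in terms of $\gamma$, here and in [1], therefore concern data of low kernel rank.

## 3 Indexing in kernel space with jump lists

**The cover tree.** Let $r_0=\max_x\|x-p_0\|$ and $r_i=2^{-i}r_0$. We use nested sets $\{p_0\}=C_0\subseteq C_1\subseteq\cdots\subseteq S$. The points of $C_i$ are more than $r_i$ apart, and every point of $S$ is within $r_i$ of $C_i$.

The nodes at level $i$ are copies of the points of $C_i$. A node at level $i+1$ has a parent at level $i$ within distance $r_i$, and this parent is its own copy when there is one. Hence all descendants of a node at level $i$ lie within $2r_i$ of it.

Let $L$ be the first level with $C_L=S$. Then
$$1\le L\le1+\log\Phi\le\lambda\log n.\tag{2}$$
Storing only the children that are not copies takes $O(n)$ space. Appendix A builds the tree in $O(\gamma nL)$ time.

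Fix a node $w$, a unit vector $v\in V$ and a number $\sigma\ge2$. Let $m_j$ be the maximum of $\langle v,x\rangle$ over the descendants $x$ of $w$ at level $j$. Let $F_j^\sigma(w,v)$ consist of those descendants at level $j$ with $\langle v,x\rangle\ge m_j-\sigma r_j$.

**Lemma 3.1.** *The set $F_j=F_j^\sigma(w,v)$ has at most $(2\sigma+1)\gamma$ nodes. Together they have at most $(4\sigma+9)\gamma$ children, and these children include all of $F_{j+1}$.*

*Proof.* The first bound is Lemma 2.1. The children have projections in $[m_j-(\sigma+1)r_j,\ m_j+r_j]$, an interval of length $(2\sigma+4)r_{j+1}$. So Lemma 2.1 gives the second bound too. Nesting gives $m_{j+1}\ge m_j$. The parent of a node of $F_{j+1}$ therefore has projection at least $m_j-\sigma r_j/2-r_j\ge m_j-\sigma r_j$. ∎

Thus $F_{j+1}$ is obtained from $F_j$ with $O(\gamma)$ inner products when $\sigma$ is constant. Starting at the root with $v=u$ and $\sigma=2$ answers a query in $O(\gamma^2+\gamma L)$ time. We call this *plain descent*. It is FastMKS with $\|g\|$ in place of $\sqrt{K(q,q)}$. It needs $O(n+d^2)$ space. If $d^2>n$, a linear scan meets the same time bound, so $O(n)$ space is always enough.

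**A grid of directions.** Fix an integer $1\le b\le L$.

**Lemma 3.2.** *There is a set of at most $2^{5bd}$ unit vectors in $V$, stored in $O(2^{7bd})$ space, with the following property. Given a unit $u\in V$, a member $v$ with $\|u-v\|\le2^{-b}$ can be found in $O(d)$ time, or in $O(db+d\log d)$ time in the comparison model.*

*Proof.* Let $G=2^{b+1}\sqrt d$. Use the vectors $z/\|z\|$ with $z\in\mathbb Z^d$ and $0<\|z\|\le G$. Given $u$, round each coordinate of $Gu$ toward zero to get $z$. Then $\|z\|\le G$ and $\|z/G-u\|\le2^{-b-1}$. Normalizing $z/G$ moves it by at most $2^{-b-1}$ more.

The unit cubes centered at the vectors $z$ lie in a ball of radius $G+\sqrt d/2$. A ball of radius $R$ has volume at most $(R\sqrt{2\pi e/d})^d$. So there are at most $(10\cdot2^b)^d\le2^{5bd}$ vectors.

Store them in a trie of depth $d$ whose nodes are arrays of length $O(G)$. Its size is $O(dG2^{5bd})=O(2^{7bd})$. In the comparison model, find each coordinate of $z$ by binary search. ∎

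**Jump lists.** Let $J=\lceil L/b\rceil$. For a grid direction $v$ and a node $w$ at level $jb$, with $0\le j<J$, define
$$\Lambda_v(w)=F^6_{(j+1)b}(w,v).$$
Let $\mathrm{top}_v(w)$ be a member of this list maximizing $\langle v,\cdot\rangle$. By Lemma 3.1, $|\Lambda_v(w)|\le13\gamma$.

Call $w$ *idle* if its only descendant at level $(j+1)b$ is its own copy. Its list is then that copy and need not be stored. For each $v$, we store the lists of the non-idle nodes that are reachable from the root by following the lists $\Lambda_v$.

The root and each list entry point to the first stored list on their chain of copies, if there is one, and record its level. The list of any reachable node is then available in constant time. The index consists of these lists, the grid, and the basis of $V$ with its triangular factor. The cover tree is discarded.

**Theorem 3.1.** *The index has size $O(M)$, where*
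$$M=2^{7bd}\min\{n,(13\gamma)^J\}.$$
*It can be built in $O(\gamma n(\gamma+L)+\gamma dLM)$ time.*

*Proof.* Fix $v$. At most $(13\gamma)^j$ nodes at level $jb$ are reachable, so there are at most $2(13\gamma)^J$ entries. Also, the levels $0,b,\dots,Jb$ form a tree with $n$ leaves. Its nodes with two or more children have fewer than $2n$ children in total, so there are fewer than $2n$ entries. Lemma 3.2 now gives the size.

By Lemma 3.1, a list takes $O(\gamma b)$ inner products to compute, each of cost $O(d)$. A pointer takes $O(L)$ time. The remaining work is building the grid, the tree and the coordinates. ∎

## 4 Branch-and-bound with jumps

**Bounding the score.** Fix an answer $x^*$ and let $\kappa=\langle u,x^*\rangle$. Inside one node, the error caused by replacing $u$ with $v$ is proportional to the diameter of that node. This is why a single grid direction serves at all scales.

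**Lemma 4.1.** *Let $\|u-v\|\le2^{-b}$, let $w$ be at level $i=jb$, and put $r=r_{i+b}$ and $t=\mathrm{top}_v(w)$.*

1. *Every $x\in\Lambda_v(w)$ has $\langle u,x\rangle\ge\langle u,t\rangle-10r$.*
2. *If $w$ is an ancestor of $x^*$, then $\langle u,t\rangle\ge\kappa-6r$, and $\Lambda_v(w)$ contains the ancestor of $x^*$ at level $i+b$.*

*Proof.* Any two descendants $x,y$ of $w$ satisfy
$$|\langle u-v,x-y\rangle|\le2^{-b}\cdot4r_i=4r.\tag{3}$$
A list entry $x$ has $\langle v,x-t\rangle\ge-6r$, which gives part 1.

For part 2, let $a$ be the ancestor of $x^*$ at level $i+b$, so that $\langle u,a\rangle\ge\kappa-2r$. Since $\langle v,t-a\rangle\ge0$, inequality (3) gives $\langle u,t\rangle\ge\kappa-6r$. Since $\langle u,a-t\rangle\ge-2r$, it also gives $\langle v,a-t\rangle\ge-6r$. Hence $a\in\Lambda_v(w)$. ∎

**Algorithm 1: JumpMKS($q$).**

1. Compute $g$. If $g=0$, return $p_0$. Otherwise compute $u$ and its grid direction $v$.
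2. Set $R_0=\{\text{root}\}$.
3. For $j=0,\dots,J-1$, put $r=r_{(j+1)b}$ and $\mu=\max_{w\in R_j}\langle u,\mathrm{top}_v(w)\rangle$, and set
$$R_{j+1}=\bigcup\{\Lambda_v(w):w\in R_j,\ \langle u,\mathrm{top}_v(w)\rangle\ge\mu-6r\}.$$
4. Return a member of $R_J$ of maximum score.

Scores are compared using (1).

**Theorem 4.1.** *JumpMKS returns a maximizer of $K(q,\cdot)$ on $S$.*

*Proof.* We show by induction that $R_j$ contains the ancestor $w$ of $x^*$ at level $jb$. This holds for $j=0$. By Lemma 4.1(2), the score of $\mathrm{top}_v(w)$ is at least $\kappa-6r\ge\mu-6r$. So the list of $w$ is retained, and it contains the next ancestor. Since $Jb\ge L$, the last ancestor is $x^*$ itself. ∎

## 5 Runtime analysis

The number of active nodes does not depend on the length of a jump.

**Lemma 5.1.** *$|R_j|\le45\gamma$ for every $j$.*

*Proof.* In round $j$ we have $\mu\ge\kappa-6r$, as in the last proof. A retained node therefore has a top of score at least $\kappa-12r$. By Lemma 4.1(1), all scores in $R_{j+1}$ lie in $[\kappa-22r,\kappa]$. Its points are more than $r$ apart, so Lemma 2.1 applies with $t=22$. ∎

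We can now state the main result.

**Theorem 5.1.** *Let $K$ be a Mercer kernel, and let $S$ have $n$ objects, directional concentration constant $\gamma$ and spread $\Phi$. Put $\lambda=1+\log\Phi/\log n$. For every integer $1\le b\le L$, where $L\le1+\log\Phi$ is the height of the tree, JumpMKS answers every query exactly in time*
$$O(\gamma^2+\gamma L/b)$$
*using an index of size $O(2^{7b\gamma}\min\{n,(13\gamma)^{\lceil L/b\rceil}\})$. Moreover:*

*(a) For every $0<\delta\le1$, there is an index of size $O(n^{1+\delta})$ with query time $O(\gamma^2\lambda/\delta)$.*

*(b) There is an index of size $O(n)$, built in $O(\gamma n(\gamma+\log\Phi))$ time, with query time*
$$O\big(\min\{\gamma^2\lambda^2\log2\gamma,\ \gamma^2+\gamma\log\Phi\}\big).$$
*If $\lambda\gamma\log2\gamma\le(\log n)/400$, its size is $O(n^{4/5})$ and its query time is $O(\gamma^2\lambda)$.*

*(c) In the comparison model, there is an index of size $2^{O(\gamma\sqrt L)}$ with query time $O(\gamma^2+\gamma\sqrt{\log\Phi})$.*

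*Proof.* Step 1 costs $O(d^2)=O(\gamma^2)$ by Lemmas 2.2 and 3.2. Each of the $J\le2L/b$ rounds costs $O(|R_j|+|R_{j+1}|)$, because lists of different nodes are disjoint. This is $O(\gamma)$ by Lemma 5.1. The size comes from Theorem 3.1.

(a) Take $b=\min\{L,\lfloor\delta\log n/(7d)\rfloor\}$. If $b\ge1$, then $M\le n^{1+\delta}$, and (2) gives $J\le1+14d\lambda/\delta$. If $b=0$, then $\log n<7\gamma/\delta$. Hence $L<7\gamma\lambda/\delta$, and plain descent meets the bound.

(b) Take $b=\min\{L,\lfloor\log n/(14d)\rfloor\}$. Whenever $b\ge1$ we have $J\le29\gamma\lambda$. The query time of JumpMKS is then both $O(\gamma^2\lambda)$ and $O(\gamma^2+\gamma L)$.

Suppose that $\lambda\gamma\log2\gamma\le(\log n)/400$. Then $b\ge1$ and
$$J\log13\gamma\le116\,\lambda\gamma\log2\gamma\le0.29\log n,$$
so $M\le n^{1/2}n^{0.29}\le n^{4/5}$. If the supposition fails, (2) gives $L<400\lambda^2\gamma\log2\gamma$, and plain descent meets both time bounds.

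The value of $\gamma$ need not be known. If $b\ge1$, start building the lists. Use plain descent if $b=0$ or if their size exceeds a suitable constant times $n^{4/5}$. When $b\ge1$ we have $d\le\log n$, so the attempt costs $O(\gamma dLn^{4/5})=O(\gamma nL)$.

(c) Take $b=\lceil\sqrt L\rceil$, so that $J\le b$. Locating $v$ by comparisons adds $O(\gamma b+\gamma^2)$ time. ∎

**Remark.** If coordinates are stored with the entries, any of these indexes uses only the $d+1$ kernel evaluations of Theorem 2.1. Its size and query time then grow by a factor $O(\gamma)$.

## 6 Lower bounds

All examples use the linear kernel. A *slab of width $2\Delta$* is a set $\{x:|\langle u,x\rangle-\beta|\le\Delta\}$ with $\|u\|=1$. We cover slabs in every direction of the ambient space, using balls centered at data points. Our bounds on $\gamma$ therefore also hold under the definition in [1].

The points are the leaves of a binary tree with rapidly shrinking scales, a familiar device in discrete geometry (see, for example, [17]). We say that two leaves *split at* their lowest common ancestor.

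**Lemma 6.1.** *Let $S$ be the leaves of a complete binary tree. Suppose that each internal node $w$ has a scale $\ell_w>0$, at most one eighth of its parent's, and that leaves splitting at $w$ are at distance between $\ell_w/2$ and $2\ell_w$. Then $c=2$.*

*Proof.* Give the leaves scale 0. For a leaf $p$ and $\Delta>0$, let $w$ be the highest node on the path to $p$ with $2\ell_w\le\Delta$. Then $B(p,\Delta)$ contains all leaves below $w$. If $w$ is the root, we are done. Otherwise its parent $w'$ has $2\ell_{w'}>\Delta$. Any leaf not below $w'$ is at distance at least $4\ell_{w'}>2\Delta$ from $p$. Hence $|B(p,2\Delta)|\le2|B(p,\Delta)|$. ∎

### 6.1 The square root is optimal

Take a complete binary tree of height $h\ge1$, a number $0<\eta\le1$, and $\rho=\eta/64$. Label each internal node $w$ by $\theta_w\in[0,1]$, so that the labels of a node and any proper descendant differ by at least $\eta$. Place each leaf at
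$$\sum_w\rho^{\operatorname{depth}(w)}(1,-\theta_w)\in\mathbb R^2,$$
summing over the ancestors at which its path turns right. If $x$ and $y$ split at a node $w$ of depth $j$, with $x$ on the right, then
$$x-y=\rho^j\big((1,-\theta_w)+e\big),\qquad\|e\|\le\frac{2\sqrt2\,\rho}{1-\rho}\le4\rho.\tag{4}$$

**Lemma 6.2.** *This set has $c=2$, $\gamma\le4$ and $\Phi\le4\rho^{-h}$.*

*Proof.* By (4), $\|x-y\|\in[\rho^j/2,2\rho^j]$. This bounds $\Phi$, and Lemma 6.1 gives $c=2$.

Let $A$ be the set of points in a slab of width $2\Delta$ with normal $(u_1,u_2)$. Let $k$ be the least depth with $2\rho^k\le\Delta$, or $k=h$ if there is none. Subtrees rooted at depth $k$ have diameter at most $\Delta$.

Call a node a *fork* if both its child subtrees meet $A$. For a fork $w$ at depth $j\le k-2$ we have $\Delta<2\rho^{j+1}$. So (4) gives
$$|u_1-u_2\theta_w|\le2\Delta\rho^{-j}+4\rho\le8\rho.$$
Suppose there were two such forks. Their lowest common ancestor is also a fork, so we may take one to be an ancestor of the other. Subtracting gives $|u_2|\le16\rho/\eta=1/4$, and then $|u_1|\le3/8$. This is impossible for a unit vector.

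So there is at most one fork at depth $k-2$ or less, and $A$ meets at most four subtrees rooted at depth $k$. ∎

For example, $\theta_w=\operatorname{depth}(w)/h$ and $\eta=1/h$ give $\lambda=O(\log\log n)$. On any data with bounded $\gamma$ and this spread, Theorem 5.1(b) answers queries in $O(\log\log n)$ time from an index of sublinear size.

**Theorem 6.1.** *For every $h\ge1$ there is a planar set with $c=2$, $\gamma\le4$ and $\log\Phi=O(h^2)$ in which each of the $2^h$ points is the unique answer to some query. Hence the comparison model requires $\Omega(\sqrt{\log\Phi})$ query time, whatever the size of the index.*

*Proof.* Identify the nodes with the dyadic subintervals of $[0,1]$. Let $\theta_w$ be the midpoint of $w$, and take $\eta=2^{-h}$. For a leaf $x$ whose interval has midpoint $t$, use the query $(t,1)$.

At an ancestor $w$ of $x$ we have $|t-\theta_w|\ge\eta/2$, and $t>\theta_w$ exactly when the path to $x$ turns right. By (4), a leaf $y$ splitting from $x$ at depth $j$ satisfies
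$$\langle(t,1),x-y\rangle\ge\rho^j(\eta/2-4\sqrt2\,\rho)>0.$$
A comparison tree with $2^h$ different outputs has depth $\Omega(h)$. ∎

### 6.2 The spread cannot be omitted

The next construction encodes an arbitrary generic set of vectors in a set with small $c$ and $\gamma$.

Let $0<\eta\le1$. Call vectors $y_1,\dots,y_m$ in the unit ball of $\mathbb R^D$ *$\eta$-generic* if, whenever $\|a\|\ge1/2$ and $\beta\in\mathbb R$, at most $D$ of them satisfy $|\langle a,y_j\rangle-\beta|\le\eta$.

Take an ordered binary tree in which every internal node has two children and every path from the root has at most $k$ left turns. Number its leaves $1,\dots,m$ from left to right. Put $\rho=\eta/16$. Give every node $w$, including the leaves, the scale $\ell_w=\rho^{\nu(w)}$, where $\nu(w)$ is its rank in preorder. Define
$$p_j=\Big(\sum_w\ell_w,\ \ \ell_jy_j\Big)\in\mathbb R\times\mathbb R^D,\tag{5}$$
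summing over the ancestors at which the path to $j$ turns left. If $i<j$ split at $w$, then $\ell_i\le\rho\ell_w$ and
$$p_i-p_j=\big(\ell_w(1+e),\ \ell_i(y_i+e')\big),\qquad|e|\le2\rho,\quad\|e'\|\le\rho.\tag{6}$$
In particular, $\|p_i-p_j\|\in[\tfrac34\ell_w,\tfrac54\ell_w]$. So $\Phi\le2\rho^{-2m}$, and $c=2$ if the tree is complete.

**Lemma 6.3.** *Let the $y_j$ be $\eta$-generic and let $\Delta>0$.*

1. *The points $p_j$ with $\ell_j\le\Delta/2$ are covered by $k+1$ balls of radius $\Delta$.*
2. *A slab of width $2\Delta$ contains at most $2D+1$ points $p_j$ with $\ell_j>\Delta/2$.*

*Consequently $\gamma\le2D+k+2$.*

*Proof.* For part 1, let $j$ be the first leaf with $\ell_j\le\Delta/2$. The later leaves fall into at most $k$ subtrees, one for each left turn on the path to $j$. The root $w$ of each follows $j$ in preorder. So the subtree has diameter at most $2\ell_w\le\Delta$.

For part 2, let the normal be $(u_0,a)$, and let $i_1<\dots<i_s$ be the leaves in question. Assume $s\ge2$. For $t<s$, let $i_t$ and $i_{t+1}$ split at $w_t$, and put
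$$\beta_t=u_0\,\ell_{w_t}/\ell_{i_t}.$$
Each $\beta_t$ is $u_0$ times a positive integer power of $1/\rho$.

We have $\ell_{i_t}\ge\ell_{i_{t+1}}/\rho>\Delta/(2\rho)$. Project (6) on the normal and divide by $\ell_{i_t}$. This gives
$$|\beta_t(1+e_t)+\langle a,y_{i_t}\rangle|\le5\rho,\qquad|e_t|\le2\rho.$$
Since $\rho\le1/16$, it follows that $|\beta_t|\le2$ and
$$|\beta_t+\langle a,y_{i_t}\rangle|\le9\rho.$$
It also follows that $|u_0|\le2\rho$, so $\|a\|\ge1/2$.

Let $\beta^*$ be a $\beta_t$ of largest absolute value. Every $\beta_t$ either equals $\beta^*$ or has absolute value at most $2\rho$. So each $\langle a,y_{i_t}\rangle$ with $t<s$ is within $11\rho\le\eta$ of either $-\beta^*$ or $0$. Genericity gives $s-1\le2D$. ∎

**Theorem 6.2.** *For every $n=2^h\ge2$ there are $n$ points in the plane with $c=2$ and $\gamma\le\log n+4$, and a query for which FastMKS evaluates the kernel on all $n$ points, whichever cover tree it uses.*

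*Proof.* Use (5) with the complete tree, $D=1$ and $y_j=-j/n$. These numbers are $\eta$-generic for $\eta=1/(8n)$. Lemmas 6.1 and 6.3 give the bounds on $c$ and $\gamma$.

For the query $(0,1)$, the score of $p_j$ lies in $[-\ell_j,0)$. It is therefore within $\ell_j$ of the maximum. Every other point is at distance at least $\frac34\ell_j/\rho>\ell_j$ from $p_j$.

For a unit query, FastMKS discards a node only if its score, plus an upper bound on the distance to its descendants, is below the best score seen. So it never discards a node that has a descendant other than its own copies. Every point is reached. ∎

Theorem 5.1 of [1] would give $O(\log^3n)$ time on this input, so it is false as stated. The logarithmic bound fails even for constant $c$ and $\gamma$. The correct exponent of $\log n$ is proportional to $\gamma$.

**Theorem 6.3.** *For $n=2^h$ and $1\le k\le h$, there is a planar set with $c=2$ and $\gamma=O(k)$ on which FastMKS examines at least $\binom hk$ objects for some query. Conversely, plain descent examines at most $(c\gamma\log n)^{O(\gamma)}$ objects on any input.*

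The proof is in Appendix B.

We next consider arbitrary algorithms. In the Orthogonal Vectors problem (OV), we are given two lists of $N$ vectors in $\{0,1\}^s$ and must decide whether some vector in the first is orthogonal to some vector in the second. The OV hypothesis says that no algorithm takes $N^{2-\varepsilon}\mathrm{poly}(s)$ time for a fixed $\varepsilon>0$. Our reduction uses numbers of high precision. It therefore needs the hypothesis for the real RAM of Section 2, which is formally stronger than the word-RAM version.

**Theorem 6.4.** *Assume the OV hypothesis on the real RAM. There are no constants $C\ge1$ and $0<\varepsilon<1$ such that every set of $n$ points in $\mathbb R^{D+1}$ with $c=2$ can be indexed in $O((D(n+\log\Phi))^C)$ time and queried in time*
$$O\big((\gamma D)^C(n+\log\Phi)^{1-\varepsilon}\big).$$

*Proof.* Let $\alpha_1,\dots,\alpha_n\in\{0,1\}^s$, where $n\ge2$ is a power of two and $s\ge1$. Put $D=s+1$, $Q=n^{2D^2}$, $U=4DQ$, and
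$$Y_j=Q\,(1,-2\alpha_j)+(j,j^2,\dots,j^D),\qquad y_j=Y_j/U.$$
Let $\alpha\in\{0,1\}^s$. Since $Dn^D<Q$, the number $\langle(1,\alpha),y_j\rangle$ is positive if $\alpha\perp\alpha_j$ and negative otherwise.

We claim that the $y_j$ are $\eta$-generic for $\eta=(DU)^{-D-1}/4$. Take any $D+1$ indices and form the integer matrix with rows $(1,Y_j)$. Modulo $Q$, its determinant is a Vandermonde determinant, which is nonzero and smaller than $Q$ in absolute value. So the determinant has absolute value at least 1.

The rows have norm at most $U$, so the operator norm is at most $DU$. The least singular value is therefore at least $(DU)^{-D}$. If $|\langle a,y_j\rangle-\beta|\le\eta$ for all these indices, the matrix maps $(-U\beta,a)$ to a vector of norm at most $DU\eta$. This forces $\|a\|\le1/4$ and proves the claim.

Now apply (5) to the complete tree. The resulting set is computed in $n\,\mathrm{poly}(D,\log n)$ operations and has
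$$c=2,\qquad\gamma\le2D+\log n+2,\qquad\log\Phi=O(nD^3\log n).$$
The query $(0,1,\alpha)$ has a positive maximum exactly when some $\alpha_j$ is orthogonal to $\alpha$.

We finish with the standard splitting argument. Divide the first OV list into groups of size $n=\Theta(N^{1/(2C)})$, repeating vectors to fill the last group. Index each group, and query it with every vector of the second list. The total time is
$$\frac Nn\big(n^C+Nn^{1-\varepsilon}\big)\,\mathrm{poly}(s,\log N)=N^{2-\varepsilon/(2C)}\,\mathrm{poly}(s,\log N),$$
which contradicts the hypothesis. ∎

Under this hypothesis, then, no index built in polynomial time has query time $\mathrm{poly}(c,\gamma)\,n^{1-\varepsilon}$. Nor can the exponent 1 of $\log\Phi$ in Theorem 5.1(a) and (b) be lowered while preprocessing stays polynomial and the query time stays polynomial in $\gamma$. Part (c) is consistent with this, because its index can be superpolynomially large.

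## 7 Conclusion

Directional concentration alone bounds the number of kernel evaluations needed for exact MKS. Together with the spread it also bounds the running time, which is sublogarithmic for bounded $\gamma$ whenever $\log\Phi=o(\log^2n)$. The expansion constant is not needed for either bound, and it cannot replace the spread.

We have not determined whether some index of near-linear size achieves $O(\log n)$ query time for constant $c$ and $\gamma$ and unrestricted spread. Theorem 6.3 shows that FastMKS does not. Our results also assume exact arithmetic, and we have not tested the index empirically.

## Appendix

### A Cover tree construction

For each $x\in S$, maintain $N_i(x)=C_i\cap B(x,2r_i)$, starting from $N_0(x)=\{p_0\}$.

To build level $i+1$, copy $C_i$ and then scan $S$. Insert $x$ if no current member of $C_{i+1}$ is within $r_{i+1}$ of it. As its parent, choose a member of $N_i(x)$ within distance $r_i$, which exists by the covering property of $C_i$. This preserves nesting, separation and covering.

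A member of $C_{i+1}$ within $2r_{i+1}=r_i$ of $x$ has its parent in $N_i(x)$. So both the insertion test and the later computation of $N_{i+1}(x)$ need only the children of $N_i(x)$. These lie within $3r_i$ of $x$ and are more than $r_{i+1}$ apart. By Lemma 2.1 there are at most $25\gamma$ of them. Each level therefore takes $O(\gamma n)$ time.

### B Proof of Theorem 6.3

**Lower bound.** Cut every path of the complete tree of height $h$ just after its $k$-th left turn. The remaining tree has $m\ge\binom hk$ leaves. Apply (5) with $y_j=-j/m$ and $\eta=1/(8m)$. By Lemma 6.3, the points $p_j$ have directional concentration constant at most $k+4$.

Let $\tau=\ell_m/8$. Let $P_t$ be the set of height $t$ from Theorem 6.1, with $P_0=\{0\}$. It contains the origin and has diameter at most 2. Replace each $p_j$ of depth $s$ by the cluster $p_j+(\tau/2)P_{h-s}$. This gives $2^h$ points. Distances between clusters change by at most $2\tau$, so Lemma 6.1 still applies and $c=2$.

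Let $A$ be the set of points in a slab of width $2\Delta$. The points $p_j$ whose clusters meet $A$ lie in a slab of width $2\Delta+2\tau$. The proof of Lemma 2.1 applies here in every ambient direction. There are two cases.

- If $\Delta\ge2\tau$, take a maximal subset of those $p_j$ with pairwise distances greater than $\Delta/2$. It has at most $13(k+4)$ members. The balls of radius $\Delta$ around them cover $A$.
- If $\Delta<2\tau$, those $p_j$ lie in a slab of width $6\tau$. By Lemma 6.3(2) there are at most three of them. Within one cluster, a maximal subset of $A$ with pairwise distances greater than $\Delta$ has at most $5\cdot4$ members. So 60 balls cover $A$.

Hence $\gamma=O(k)$.

For the query $(0,1)$, a point of cluster $j$ has score within $2\ell_j$ of the maximum. Its distance from every other cluster is at least $8\ell_j$. So FastMKS never discards a node whose descendants meet two clusters. It therefore examines a point of each of the $m$ clusters.

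**Upper bound.** We first recall the depth bound of [3]. Suppose the path to a leaf $x$ has a node at level $i$ with at least two children. One child $y$ has $r_i/4<s\le3r_i$, where $s=\|x-y\|$. The balls $B(x,s/3)$ and $B(y,s/3)$ are disjoint subsets of $B(x,4s/3)$, and
$$|B(y,s/3)|\ge c^{-2}|B(y,4s/3)|\ge c^{-2}|B(x,s/3)|.$$
Thus $|B(x,4r_i)|\ge(1+c^{-2})|B(x,r_i/12)|$. These inequalities multiply over levels at least six apart. So every path has at most $H=O(c^2\log n)$ branching nodes.

By Lemma 3.1, the nodes examined by plain descent form a tree with at most $W=17\gamma$ nodes per level. Every examined object occurs at one of its leaves. Let $f(w)$ be the largest number of leaves in any of its subtrees with at most $w$ nodes per level.

Deleting the path to a deepest leaf of such a subtree leaves at most $HW$ subtrees, each with at most $w-1$ nodes per level. Hence $f(w)\le1+HWf(w-1)$, with $f(0)=0$. It follows that $f(W)\le(1+HW)^W=(c\gamma\log n)^{O(\gamma)}$. ∎
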